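# Exact partitioning procedures for mixed-variables programming problems with a small Helly number

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper bounds the work needed to solve exactly, by partitioning, the problem

$$\max\{c^Tx+f(y)\mid Ax+F(y)\le b,\ x\ge 0,\ y\in S\}. \tag{1.1}$$

Here $A$ is an integer $(m,p)$ matrix of binary encoding length $L\ge2$, and $b$ and $c$ are real vectors. The set $S\subset\mathbb R^q$ is compact, and $f$ and $F$ are continuous. No convexity is assumed, and $S$ may be discrete.

Benders [5] eliminated $x$ in favour of constraints on $y$ and on the objective value, now called cuts. He solved (1.1) through a sequence of master problems, each containing only some of the cuts. His finiteness proof allows exponentially many steps. He closed by noting the lack of estimates for the number of steps and the time per step. He also left open how to generate several cuts per step efficiently while avoiding redundant ones.

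We treat both questions in terms of one parameter. Let ties in the master problems be broken lexicographically. Suppose that the solution of every master problem is determined by one fixed initial cut and at most $h$ of its other cuts. The least such $h$ is the *Helly number* of the problem. It is at most $q+2$ for convex problems, and at most $2^a(q-a+2)$ for convex problems in which $a$ components of $y$ must be integers.

Given a bound $h$, we construct a randomized procedure that reaches $S$, $f$ and $F$ only through master problems and ends with an exact solution (Theorem 5.1). Two settings of its parameter give the following bounds in expectation.

1. The number of master problems and the number of all other arithmetic operations are at most $L^{O(\log 2h)}$.
2. For $0<\varepsilon\le1$, the number of master problems is at most $h^{2+2\varepsilon}L^{O(1/\varepsilon)}$, and the number of other operations is at most $2^{O(h^\varepsilon\log 2h)}L^{O(1/\varepsilon)}$.

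Each master problem has $(hL)^{O(1)}$ cuts. In the second setting the exponent of $L$ does not depend on $h$. Both counts are then polynomial in $L$, for a suitable $\varepsilon$, whenever $h$ is at most a fixed power of $\log L$. The bounds contain no accuracy, condition number or Lipschitz constant. They depend on $b,c,f,F,S$ only through $h$.

The closest earlier work is that of Clarkson [7], in the abstract form developed in [1, 13, 19]. For $H$ listed constraints his reweighting algorithm solves $O(h\log H)$ small problems. Applied to (1.1), this already gives polynomially many steps, but it keeps a weight for each of exponentially many cuts. The contribution here is to remove this exponential dependence on $L$ from the work of selecting cuts. Chan [6] treated implicit constraints that can be split recursively into a few smaller families. Larger weight multipliers are used in [2], and a recursion of depth $\log\log H$ occurs in [7, 8].

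Other approaches need more structure or give no such bound. The selection rules of [16, 18] aim at strong individual cuts. Adding the most violated cut can take exponentially many steps even for convex problems [20, Sect. 3.3.2]. Ellipsoid methods and their mixed-integer extensions [4, 14] need convexity, and their bounds involve the accuracy or the size of the data. The exact oracle method of [10] concerns linear problems. Parametric search [21, 22] is exact for linear and algebraic convex problems, but its exponent grows with $q$ unless the linear part has special structure [9]. Linear programming itself has recently been shown to be strongly polynomial (see [23], where the first proof is credited to OpenAI). We therefore claim nothing new for purely linear problems, and we do not use that result.

Our procedure runs a recursive form of Clarkson's sampling on a set of cuts that is never written down. Weights are put on whole regions of cuts. The regions are themselves sampled, so that their number does not multiply from one level to the next (Sect. 3). Exactness comes from placing random cuts inside every face of a dual polytope, at a distance from its boundary that decreases with the dimension of the face (Sect. 4). These cuts are generated only when they are inspected (Sect. 5).

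We do not obtain total work polynomial in both $h$ and $L$. For general zero-one problems $h$ can be $2^q$, and the result then gives nothing beyond enumeration. Unlike the original procedure, ours drops cuts between steps.

## 2 Preliminaries

An *operation* is an arithmetic operation on real numbers, a comparison, or a uniform random draw from $[0,1]$. The vector of ones is denoted by $e$. We use freely that rational linear programs can be solved in polynomial time [14]. We need the following objects.

(a) The cone of multipliers is

$$C=\{(u_0,u)\ge0\mid A^Tu\ge u_0c\}. \tag{2.1}$$

Each of its points defines a *cut* on $z=(x_0,y)\in\mathbb R\times S$, namely

$$u_0(x_0-f(y))+u^T(F(y)-b)\le0. \tag{2.2}$$

The set of points satisfying all cuts is $G$.

(b) The dual polyhedron is $P=\{u\mid(1,u)\in C\}$. If it is empty, (1.1) has no optimum solution. We assume that a point $\hat u\in P$ is given.

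(c) For finite $Q\subset C$, let $G(Q)$ be the set of points satisfying the cut $(1,\hat u)$ and the cuts in $Q$. The *master problem* for $Q$ asks for the lexicographically largest point $z(Q)$ of $G(Q)$, together with the values of $f$ and $F$ there. By compactness this point exists if $G(Q)$ is not empty. Otherwise we put $z(Q)=\bot$, a symbol that is smaller than all points and violates no cut.

By the partitioning theorem [5, Theorem 3.1], (1.1) is infeasible exactly when $G$ is empty. If $(\bar x_0,\bar y)$ maximizes $x_0$ on $G$, then

$$\max\{c^Tx\mid Ax\le b-F(\bar y),\ x\ge0\} \tag{2.3}$$

has an optimum solution $\bar x$, and $(\bar x,\bar y)$ solves (1.1). It is therefore enough to find a set $Q$ such that $z(Q)$ violates no cut.

Throughout, $h\ge1$ is an integer such that

$$\text{every finite }Q\subset C\text{ has a subset }B\text{ with }|B|\le h\text{ and }z(B)=z(Q). \tag{2.4}$$

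We call such a $B$ a *determining set* of $Q$. We say that $z$ violates a set if it violates one of its cuts. For $Q'\subset Q$ we have $z(Q')\ge z(Q)$, and two facts follow.

(i) $z(Q')=z(Q)$ if and only if $z(Q')$ does not violate $Q$.

(ii) If $z(Q')\ne z(Q)$, then $z(Q')$ violates every determining set $B$ of $Q$, because $z(Q')>z(B)$.

The next lemma rearranges a theorem of Frank and Tardos.

**Lemma 2.1.** Let $w\in\mathbb R^n$ and let $D$ be a positive integer. With a number of operations polynomial in $n$ and $\log D$ one can write

$$w=\sum_{j=1}^k\alpha_jw^j,\qquad k\le n,\quad \alpha_j\ge0,\quad\alpha_k>0,$$

where the $w^j$ are integer vectors of encoding length polynomial in $n$ and $\log D$. For every integer vector $a$ with $\|a\|_1\le D$, the number $a^Tw^k$ has the sign of $a^Tw$, and each $a^Tw^j$ has this sign or is zero.

*Proof.* For $w=0$ take $k=1$, $\alpha_1=1$ and $w^1=0$. Otherwise the decomposition algorithm of [12] gives $w=\sum_{j\le k}\lambda_jg^j$ with $k\le n$, $\lambda_j>0$, non-zero integer vectors $g^j$ of polynomial length, and

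$$\lambda_{j-1}\ge M_j\lambda_j,\qquad M_j=(D+1)\|g^j\|_\infty .$$

That algorithm applies to real $w$, since its approximation step needs only polynomially many leading digits of a normalized vector. Put

$$w^1=g^1,\quad w^j=M_jw^{j-1}+g^j,\qquad \alpha_k=\lambda_k,\quad\alpha_j=\lambda_j-M_{j+1}\lambda_{j+1}.$$

Then $\alpha_j\ge0$ and $\sum\alpha_jw^j=w$. Since $|a^Tg^j|<M_j$, the integers $a^Tw^j$ keep their sign once they are non-zero. The assertions follow.

We call $w^k$ the *$D$-rounding* of $w$. Rounding the objective and the right-hand side of (2.3), with a suitable $D$ of length polynomial in $L$, preserves the optimal bases. So (2.3) takes $L^{O(1)}$ operations, as in [12].

**Lemma 2.2.** With $L^{O(1)}$ operations one can find an integer matrix $E$ of encoding length $L^{O(1)}$ and a real linear map $\pi$ such that

$$C=\pi(\{v\ge0\mid Ev=0\}).$$

*Proof.* Let $D$ be $p$ times Hadamard's bound for the subdeterminants of $(A^T,-I)$, rounded up. Write $c=\sum\alpha_jc^j$ by Lemma 2.1. Let $v=(u_0,u^1,t^1,\dots,u^k,t^k)$, let $Ev=0$ be the system

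$$A^Tu^j-t^j=u_0c^j\qquad(j=1,\dots,k),$$

and put $\pi(v)=(u_0,\sum\alpha_ju^j)$. The image is a convex cone contained in $C$.

The cone $C$ is generated by its points $(0,u)$ and by the points $(1,u)$ with $u$ a vertex of $P$. A point $(0,u)$ is obtained by taking $u^k=u/\alpha_k$, $t^k=A^Tu^k$ and all other entries zero. A vertex of $P$ comes from a basis $\mathcal B$ of $(A^T,-I)$ with $\mathcal B^{-1}c\ge0$. The rows of $|\det\mathcal B|\,\mathcal B^{-1}$ are integer vectors of norm at most $D$, so $\mathcal B^{-1}c^j\ge0$ for every $j$. The corresponding basic solutions, with $u_0=1$, give a preimage. This proves the lemma.

Let $n$ be the number of columns of $E$, and put

$$U=\{v\ge0\mid Ev=0,\ e^Tv=1\}. \tag{2.5}$$

From now on a point $v\in U$ stands for the cut $\pi(v)$. The left-hand side of (2.2) is a linear form $w(z)^Tv$, and $z$ violates $v$ exactly when $w(z)^Tv>0$. We put $w(\bot)=0$. If $z$ violates no vertex of $U$, it violates no cut.

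## 3 A sampling theorem

A *system of regions* is a collection of objects, each of which describes a finite subset of $U$ and carries a positive integer, its *rank*. We use the same letter for a region and its subset. Two properties are required.

(R1) For $1\le j\le r$, a region $R$ of rank $r$ has a *head* $R|j\subset R$, which is a region of rank $j$. Moreover $R|r=R$.

(R2) If $j<r$ and $z$ does not violate $R|j$, there is a *remainder*: a region of rank $r-j$, contained in $R$, which contains every point of $R$ that $z$ violates.

One may think of about $2^r$ cuts in random order, the head consisting of about the first $2^j$.

Fix an integer $s\ge2$ and put

$$K=(2s+2)h,\qquad N=hK^2. \tag{3.1}$$

The following procedure solves a problem on $N$ regions through problems on the same number of regions, whose rank is smaller by the factor $s$.

**Procedure 3.1.** The input consists of between one and $N$ regions of rank $sj$. Let $R$ be their union.

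*Initial step.* Form a list of the input regions and give each the weight $1$.

*Iterative step, first part.* Draw $N$ entries from the list independently, with probabilities proportional to their weights. Let $Q$ be the union of their heads of rank $j$, and compute $z=z(Q)$. If $z$ violates no input region, return $z$.

*Iterative step, second part.* Treat each entry that was on the list at the start of this step as follows.

- If $z$ violates its head of rank $j$, multiply its weight by $K$.
- Otherwise, if its rank exceeds $j$, append its remainder as a new entry, with $1/K$ times its weight. The old entry stays on the list.

After $K$ iterative steps without a return, begin again with the initial step.

**Theorem 3.1.** Under (2.4), Procedure 3.1 returns $z(R)$. The expected number of iterative steps is at most $2K$, and the list never has more than $N(9h)^s$ entries.

*Proof.* Every entry is a subset of $R$, so by (i) the returned point is $z(R)$. An entry is determined by an input region and a set of fewer than $s$ steps at which remainders were taken. The number of such sets is at most $(3K/s)^s\le(9h)^s$.

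It remains to show that a run of $K$ steps fails with probability less than $1/2$. We first bound the total weight, using the symmetry argument of [13].

Fix the list and draw $N+1$ heads. Call an index essential if deleting its head changes the solution for the union. A determining set of the union is covered by at most $h$ of the heads, so at most $h$ indices are essential. Hence the last index is essential with probability at most $h/(N+1)$. By (i), this probability is the expected fraction of the weight carried by entries whose head is violated in an iterative step.

Each step therefore multiplies the total weight, in conditional expectation, by at most

$$1+\frac{Kh}{N}+\frac1K=1+\frac2K .$$

Freeze the list if the procedure returns. The total weight $\omega$ after $K$ steps then satisfies

$$\mathbb E\,\omega\le(1+2/K)^KN<8N. \tag{3.2}$$

Now suppose that the run fails, and let $B$ be a determining set of $R$. By (ii) each of the $K$ points $z$ violates $B$. So some $v\in B$ is violated in at least $2s+2$ steps.

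We follow an entry containing $v$, starting from an input region. In a step where $v$ is not violated we stay at the current entry, whose weight does not decrease. In a step where $v$ is violated there are two cases.

- The head of the current entry is violated. We stay, and the weight is multiplied by $K$.
- The head is not violated. Then it is not the whole entry, so the rank exceeds $j$. We move to the remainder, which contains $v$, and the weight is divided by $K$.

The second case occurs at most $s-1$ times. The final entry thus has weight at least

$$K^{(2s+2)-2(s-1)}=K^4 .$$

By (3.2) and Markov's inequality, the run fails with probability at most $8N/K^4=8h/K^2<1/2$. This proves Theorem 3.1.

## 4 A procedure based on random cuts in all faces

We now construct regions of rank $sL^{O(1)}$ that contain all vertices of $U$.

Let the integer $\Delta\ge1$ bound the absolute values of the subdeterminants of $E$ bordered by the row $e^T$. We may take $\log\Delta=L^{O(1)}$. The non-zero coordinates of a vertex of $U$ are at least $1/\Delta$.

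For a non-empty face $\Phi$ of $U$, of dimension $d$, let $J(\Phi)$ be the set of coordinates that do not vanish identically on $\Phi$. Choose by a fixed rule $d$ *free* coordinates that parametrize its affine hull. By Cramer's rule the other coordinates are affine functions of these. The coefficients have integer numerators and a common integer denominator, all of absolute value at most $\Delta$. The empty face has dimension $-\infty$. Put

$$\delta_d=\frac1{\Delta(2n)^d},\qquad\beta=\frac{\delta_n}{n\Delta},\qquad\gamma=(\beta/2)^n. \tag{4.1}$$

Let $r_1$ and $r_2$ be the least powers of $s$ with

$$2^{1-r_1}\le\gamma,\qquad r_2\ge n. \tag{4.2}$$

Let $M=2^\ell$, where the integer $\ell\ge r_1$ will be fixed in Sect. 5. Note that $M\ge2/\beta$.

The *grid* $X(\Phi)$ consists of the points of $\Phi$ whose free coordinates are multiples of $1/M$ and whose coordinates in $J(\Phi)$ are all at least $\delta_d$. It lies in the relative interior of $\Phi$. The grid of a vertex is that vertex. For $Y\subset X(\Phi)$ put

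$$\mu(Y)=|Y|M^{-d}\le1 .$$

Every grid point is a positive multiple of an integer vector of $\ell_1$-norm at most $M\Delta$. So the $M\Delta$-rounding $\tilde w(z)$ of $w(z)$ is positive on exactly those grid points that $z$ violates. The selection of cuts will use only $\tilde w(z)$.

**Lemma 4.1.** Let $\Phi$ be a non-empty face and $w$ an integer vector such that

$$\mu(\{v\in X(\Phi)\mid w^Tv>0\})<\gamma .$$

Then one can find in polynomial time a proper face $\Phi'$ of $\Phi$, possibly empty, which contains every grid point $v$ of a proper face of $\Phi$ with $w^Tv>0$.

*Proof.* If $d=\dim\Phi=0$, take $\Phi'$ empty. Let $d\ge1$. Suppose that for each $i\in J(\Phi)$ some $v\in\Phi$ satisfies

$$v_i\ge\delta_{d-1},\qquad w^Tv>0. \tag{4.3}$$

The average $\bar v$ of these points has $w^T\bar v>0$, and its coordinates in $J(\Phi)$ are at least $\delta_{d-1}/n=2\delta_d$.

Move each free coordinate of $\bar v$ by at most $\beta$, in a direction in which $w^Tv$ does not decrease. No coordinate changes by more than $n\Delta\beta\le\delta_d$. The resulting cube of side $\beta$ therefore contains at least $\lfloor M\beta\rfloor^d\ge(M\beta/2)^d$ points of $X(\Phi)$, all with $w^Tv>0$. This contradicts the assumption.

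Hence (4.3) has no solution for some $i\in J(\Phi)$, and linear programming finds such an $i$. A grid point of a proper face has $v_i=0$ or $v_i\ge\delta_{d-1}$. So $\Phi'=\{v\in\Phi\mid v_i=0\}$ has the required property. This proves the lemma.

Next we select grid points at random. Each grid point of a face of dimension $d$ receives a clock, which rings at the times of a Poisson process of rate $M^{-d}$. The clocks are independent. Put

$$\Lambda=10n^2r_1\ell,\qquad\tau_0=2^{r_1-1}\Lambda. \tag{4.4}$$

A *window* is a pair $(Y,\tau)$, where $\tau\in\{\Lambda,2\Lambda,4\Lambda,\dots,\tau_0\}$ and

$$Y=\{v\in X(\Phi)\mid w_1^Tv>0,\dots,w_k^Tv>0\},\qquad0\le k\le r_1. \tag{4.5}$$

Its *mass* is $\tau\mu(Y)$. Its *content* is the set of points of $Y$ whose clock rings during $[0,\tau]$.

We call the clocks *regular* if every window of mass at least $\Lambda$ has non-empty content, and every window of mass at most $8\Lambda$ has at most $32\Lambda$ points in its content.

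**Lemma 4.2.** The clocks are regular with probability at least $0.99$.

*Proof.* There are at most $2^n$ faces, and each grid has at most $M^n$ points. By Sauer's lemma, the halfspaces $w^Tv>0$ cut at most $(M^n+1)^n$ different subsets from a grid. Padding (4.5) with the inequality $e^Tv>0$, we see that the number of windows is at most

$$2^nr_1(M^n+1)^{nr_1}\le\exp(4n^2r_1\ell).$$

The number of rings in a window is a Poisson variable $\xi$ whose mean is the mass. In the first case $\Pr(\xi=0)\le\exp(-\Lambda)$. In the second case

$$\Pr(\xi>32\Lambda)\le2^{-32\Lambda}\,\mathbb E\,2^\xi\le2^{-32\Lambda}\exp(8\Lambda)\le\exp(-\Lambda).$$

The total probability of failure is at most $2\exp(-6)<0.01$, which proves the lemma.

For the rest of this section we fix regular clocks. Regularity concerns all windows at once, so it applies also to windows chosen in view of the clocks. We define two systems of regions. In both, the empty set counts as a region of every rank.

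*Regions of the first kind.* A region of rank $r$ is the content of a window $(Y,\tau)$, given as in (4.5), such that

$$\tau\mu(Y)<2^r\Lambda,\qquad\tau\ge2^{r-1}\Lambda,\qquad k+r\le r_1. \tag{4.6}$$

Its head of rank $j$ is the content of $(Y,2^{j-r}\tau)$. This satisfies (4.6) with $j$ in place of $r$.

For a point $z$ put $Y'=\{v\in Y\mid\tilde w(z)^Tv>0\}$. The head is violated exactly when the window $(Y',2^{j-r}\tau)$ has non-empty content. If this content is empty, regularity gives $2^{j-r}\tau\mu(Y')<\Lambda$. For $j<r$ the window $(Y',\tau)$ then satisfies (4.6) with rank $r-j$, and its content is a remainder. Thus (R1) and (R2) hold.

Let $Z(\Phi)$ be the content of $(X(\Phi),\tau_0)$. It is a region of the first kind of rank $r_1$. If $\Phi$ is a vertex, regularity shows that $Z(\Phi)$ is this vertex. If $z$ does not violate $Z(\Phi)$, regularity and (4.2) give

$$\mu(\{v\in X(\Phi)\mid\tilde w(z)^Tv>0\})<\Lambda/\tau_0\le\gamma. \tag{4.7}$$

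*Regions of the second kind.* For a face $\Phi$ and an integer $d\ge\dim\Phi$, define a region of rank $r$ by

$$R(\Phi,d,r)=\bigcup\{Z(\Psi)\mid\Psi\text{ a face of }\Phi,\ \dim\Psi>d-r\}. \tag{4.8}$$

Its head of rank $j$ is $R(\Phi,d,j)$.

Given $z$, start with $\Psi=\Phi$ and repeat the following while $\dim\Psi>d-j$. If $z$ violates $Z(\Psi)$, report that the head is violated and stop. Otherwise (4.7) holds for $\Psi$, and we replace $\Psi$ by the face supplied by Lemma 4.1.

The current face always contains all violated points of (4.8). Indeed, such a point lies either in $Z(\Psi)$, in which case we stop, or in the grid of a proper face of $\Psi$, in which case Lemma 4.1 retains it.

If no violation is reported, we end with $\dim\Psi\le d-j$. The head is then not violated, and for $j<r$ the region $R(\Psi,d-j,r-j)$ is a remainder. So (R1) and (R2) hold again, and each test examines at most $n$ windows.

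A region of the second kind of rank $1$ is empty or equals a single set $Z(\Phi)$. It is therefore a region of the first kind of rank $r_1$.

**Procedure 4.1.**

*Initial step.* Draw the clocks, and start from the single region $R(U,n-1,r_2)$.

*Outer recursion.* Apply Procedure 3.1 to regions of the second kind. Compute the points $z(Q)$ that it requires by Procedure 3.1 again, until rank $1$ is reached.

*Inner recursion.* Regard the at most $N$ regions of rank $1$ as regions of the first kind of rank $r_1$. Apply Procedure 3.1 recursively to these, until rank $1$ is reached.

*Master step.* List the contents of the at most $N$ windows, each of mass less than $2\Lambda$, and solve the master problem for their union.

For regular clocks the starting region contains all vertices of $U$, so the returned point violates no cut. Each master problem has at most $32\Lambda N$ cuts besides the initial one.

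The number of levels is

$$\kappa=\log_s(r_1r_2)\le2+O(\log L/\log s).$$

The bound of Theorem 3.1 holds for every call, whatever happened before it. So the expected number of iterative steps, over all levels, is at most

$$\sum_{i=1}^\kappa(2K)^i\le2(2K)^\kappa\le h^2s^2L^{O(\theta)},\qquad\theta=1+\frac{\log h}{\log s}. \tag{4.9}$$

Here we used $2K\le6hs$. There is one master problem for each iterative step at the lowest level.

## 5 An executable version of Procedure 4.1

There are exponentially many clocks, so they cannot be drawn in advance. However, Procedure 4.1 consults them only through *requests* of one type: given a window, list its content or, if its mass is at least $2\Lambda$, possibly answer "large". For regular clocks a large window has non-empty content. Hence requests suffice for all violation tests and for the master steps.

We abandon a run as soon as it would begin more than $20(2K)^\kappa$ iterative steps. For regular clocks this has probability at most $1/10$, by (4.9). Each iterative step performs at most $2N(9h)^s$ tests. A run therefore makes at most

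$$W=60\,nN(9h)^s(2K)^\kappa \tag{5.1}$$

requests. This number does not depend on $\ell$. Put

$$\eta=\frac1{120\Lambda W},\qquad\sigma=\frac{2n(n+r_1)}{M},$$

and let $\ell$ be the least integer not below $r_1$ for which

$$\tau_0\sigma\le\eta. \tag{5.2}$$

Since $M=2^\ell$ while $\Lambda$ is linear in $\ell$, we have

$$\ell=O(r_1+\log W)\le(hsL)^{O(1)}.$$

The rings can be revealed gradually. Keep a record of the windows opened so far and of the rings in them. To open $(Y,\tau)$, draw a fresh Poisson sample on $Y\times[0,\tau]$, discard the pairs that lie in windows opened before, and add the recorded rings that lie in the new window. A Poisson process is independent on disjoint sets, so the answers have the same joint law as if all clocks had been drawn at the start.

To carry this out approximately we use the following result [11, 17]. For a full-dimensional rational polytope, in time polynomial in its encoding length and $1/\eta$, one can

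- compute a number which, with probability at least $1-\eta$, lies between $1-\eta$ and $1+\eta$ times its volume;
- draw a point whose law is within total variation distance $\eta$ of the uniform law.

**Lemma 5.1.** Let a window be given by $M\Delta$-roundings $w_1,\dots,w_k$. With a number of operations polynomial in $L$, $\ell$ and $1/\eta$ one can either answer "large" or produce a sample. The outcome can be coupled with a fresh Poisson sample on the window so that, except with probability $12\Lambda\eta$, one of the following holds:

(1) the answer is "large" and the mass is at least $2\Lambda$;

(2) the two samples coincide and the mass is at most $8\Lambda$.

*Proof.* If $\Phi$ is a vertex, the mass is known and only a Poisson number and the ringing times have to be drawn, as below. Let $d=\dim\Phi\ge1$.

In the free coordinates, $Y$ is the set of grid points in a convex set $\Omega\subset[0,1]^d$ given by at most $n+r_1$ rational inequalities of polynomial length. Inequalities with zero normal are checked directly. Attach to each point $g\in Y$ the cube $g+(-1/M,0]^d$. The union $\hat Y$ of these cubes has volume $\mu(Y)$.

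The sets $\hat Y$ and $\Omega$ differ only within cubes that meet one of the bounding hyperplanes. The cubes meeting a hyperplane $a^Tx=a_0$ lie in the slab

$$|a^Tx-a_0|\le d\|a\|_\infty/M .$$

Integration along a coordinate with largest $|a_i|$ shows that this slab has volume at most $2d/M$ within the unit cube. Hence the symmetric difference of $\hat Y$ and $\Omega$ has volume at most $\sigma$.

Estimate $\tau\operatorname{vol}\Omega$ by a number $\rho$. If $\Omega$ has no interior, which linear programming detects, take $\rho=0$. If $\rho>4\Lambda$, answer "large". Otherwise draw a Poisson number, with mean $\rho$, of nearly uniform points of $\Omega$. Round their coordinates up to multiples of $1/M$ and attach independent uniform times in $[0,\tau]$. The Poisson number is imitated to within distance $\eta$ by a binomial variable with $\lceil16\Lambda^2/\eta\rceil$ trials.

If the volume estimate is accurate, (5.2) gives the stated bounds on the mass. An exact sample is obtained by rounding a Poisson process of unit intensity on $\hat Y\times[0,\tau]$. The errors, in total variation, are:

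- $\eta$ for a failed volume estimate;
- $\tau\sigma\le\eta$ for replacing $\hat Y$ by $\Omega$;
- $5\Lambda\eta$ for the error in the mean, since Poisson laws differ by at most the difference of their means;
- $4\Lambda\eta$ for the non-uniformity of the points;
- $\eta$ for the binomial variable.

Their sum is at most $12\Lambda\eta$. This proves the lemma.

**Procedure 5.1.**

*Trial.* Run Procedure 4.1 with the step limit above, revealing the rings gradually by means of Lemma 5.1. Abandon the trial also if a drawn point is not in its set $Y$, if a content exceeds $32\Lambda$ points, if a master step receives the answer "large", or if the index sought in Lemma 4.1 does not exist.

*Final test.* If the trial returns $z$, check by linear programming whether $\tilde w(z)^Tv\le0$ on $U$. If so, stop: problem (1.1) is infeasible when $z=\bot$, and otherwise (2.3) completes $z$ to an optimum solution. In all other cases start an independent trial.

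We can now state the main result.

**Theorem 5.1.** In problem (1.1) let $A$ be an integer matrix of encoding length $L$, let $S$ be compact, and let $f$ and $F$ be continuous. Suppose that a point $\hat u\in P$ and an integer $h$ satisfying (2.4) are given, and that master problems are solved exactly with lexicographic tie-breaking. Let $s\ge2$ be an integer and $\theta=1+\log h/\log s$.

Then Procedure 5.1 stops with probability one. It gives an exact optimum solution of (1.1) or correctly reports that the problem is infeasible. Moreover, with absolute constants in all exponents:

(1) the expected number of master problems is at most $h^2s^2L^{O(\theta)}$;

(2) every master problem has at most $(hsL)^{O(1)}$ cuts;

(3) the expected number of other operations is at most $(2h)^{O(s)}L^{O(\theta)}$.

*Proof.* Whatever the random choices, a returned point is the solution of a master problem with valid cuts. The vertices of $U$ are grid points, so the final test is passed exactly when this point violates no cut. By the partitioning theorem the answer is always correct.

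Couple a trial, request by request, with a run on exact clocks. By Lemma 5.1 the coupling fails with probability at most $12\Lambda\eta W=1/10$. The exact clocks are irregular with probability at most $1/100$. For regular clocks the step limit is exceeded with probability at most $1/10$, and none of the other reasons for abandoning a trial arises. Outside these three events the trial returns a point that passes the final test. So the expected number of trials is less than two.

Item (1) now follows from the step limit and (4.9). Item (2) follows from the bound $32\Lambda N$ and the estimate for $\ell$. A trial takes a number of operations polynomial in $L$, $\ell$ and $W$, which includes searching the record of opened windows. By (5.1) this gives item (3), and the proof is complete.

The choices $s=2$ and $s=\lceil h^\varepsilon\rceil+1$ give the two statements of Sect. 1.

A wrong value of $h$ cannot cause a wrong answer. If no bound is known, one may run the guesses $2^i$, $i=1,2,\dots$, side by side, giving the $i$-th a share $2^{-i}$ of the time and counting a master problem as one operation. With $s=2$ the expected total is still $L^{O(\log2h)}$.

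## 6 Applications

The use of Theorem 5.1 rests on a bound for $h$. We consider four cases. All counts of master problems and operations are expected values.

(a) *Convex problems.* Let $S$ be convex, $f$ concave, and the components of $F$ convex. For a non-empty finite $Q$, the sets

$$G(\{v\})\cap\{z\mid z\text{ is lexicographically larger than }z(Q)\},\qquad v\in Q, \tag{6.1}$$

are convex subsets of $\mathbb R^{q+1}$ with empty intersection. By Helly's theorem at most $q+2$ of them already have empty intersection, and their cuts form a determining set.

So we may take $h=q+2$. The problem is solved exactly with $L^{O(\log(q+1))}$ master problems and other operations. Alternatively, it is solved with $q^{2+2\varepsilon}L^{O(1/\varepsilon)}$ master problems and $2^{O(q^\varepsilon\log(q+1))}L^{O(1/\varepsilon)}$ other operations. The functions need not be differentiable or algebraic, and no constraint qualification is required.

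(b) *Mixed-integer convex problems.* Let $S$ consist of the points of a compact convex set whose first $a$ coordinates are integers, with $f$ and $F$ as in (a) on that convex set.

If finitely many convex sets have no common point in $\mathbb Z^a\times\mathbb R^k$, then at most $2^a(k+1)$ of them have none [3, 15]. Applied to the convex relaxations of the sets (6.1), this allows $h=2^a(q-a+2)$. With $s=h$ we need $h^4L^{O(1)}$ master problems and $2^{O(h\log h)}L^{O(1)}$ other operations. Neither bound depends on the range of the integer variables.

(c) *Affine $f$ and $F$.* Here the factor $(2h)^{O(s)}$ in Theorem 5.1 can be replaced by $(hs)^{O(q)}$, for any compact $S$.

Each cut is now an affine inequality in $\mathbb R^{q+1}$. After $t$ steps of a run of Procedure 3.1, the set of steps at which a given cut was violated is therefore one of at most $(t+1)^{q+2}$ sets. These candidate sets can be listed step by step, by solving linear programs in $q+2$ variables, with $K^{O(q)}$ operations.

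The entry followed in the proof of Theorem 3.1 depends only on the input region from which we start and on this set of steps. So after each step we may delete every entry that is not reached for some input region and candidate set. Deletion lowers the total weight and never removes the entry being followed. The proof remains valid, and after deletion the list has at most $N(K+1)^{q+2}$ entries. The corresponding change in (5.1) gives the assertion.

In particular, a mixed-integer linear program with $q$ bounded master variables needs $2^{O(q)}L^{O(1)}$ master problems and $2^{O(q^2)}L^{O(1)}$ other operations. This holds for arbitrary real costs, right-hand sides and coefficients of $y$.

(d) *Disjunctions.* Let $S$ be a union of compact sets $S_1,\dots,S_k$, on which (2.4) holds with $h_1,\dots,h_k$. The union of determining sets for the pieces is a determining set for $S$, so we may take $h=h_1+\dots+h_k$. For $k$ pieces on each of which the problem is convex, the numbers of master problems and other operations are $L^{O(\log(k(q+1)))}$.

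Some dependence on $h$ is unavoidable, as a familiar example shows. Let $S=\{0,1\}^q$, so that we may take $h=2^q$, and maximize $-e^Tx$ subject to $x_i\ge\pm(2y_i-1)$. The non-trivial cuts are

$$x_0\le-t^T(2y-e),\qquad t\in[-1,1]^q .$$

The optimum value is $-q$, and only the cut with $t=2y-e$ lowers the bound at $y$ to this value. Any final master problem therefore contains $2^q$ cuts.

The exponents in our bounds are large, and we have made no computational experiments. Two theoretical questions remain open. The first is whether the number of master problems and the work of selecting cuts can both be polynomial in $h$ and $L$. The second is whether $L$ can be replaced by $m+p$, so that $A$ may be an arbitrary real matrix.

## References

[1] Amenta N (1994) Helly-Type Theorems and Generalized Linear Programming. *Discrete Comput. Geom.* **12**: 241–261.

[2] Assadi S, Karpov N, Zhang Q (2019) Distributed and Streaming Linear Programming in Low Dimensions. *Proc. 38th ACM Symposium on Principles of Database Systems*.

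[3] Averkov G, Weismantel R (2012) Transversal Numbers over Subsets of Linear Spaces. *Adv. Geom.* **12**: 19–28.

[4] Basu A (2021) Complexity of Optimizing over the Integers. arXiv:2110.06172.

[5] Benders JF (1962) Partitioning Procedures for Solving Mixed-Variables Programming Problems. *Numer. Math.* **4**: 238–252.

[6] Chan TM (2004) An Optimal Randomized Algorithm for Maximum Tukey Depth. *Proc. 15th ACM-SIAM Symposium on Discrete Algorithms*.

[7] Clarkson KL (1995) Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. ACM* **42**: 488–499.

[8] Clarkson KL, Eppstein D, Miller GL, Sturtivant C, Teng S-H (1996) Approximating Center Points with Iterative Radon Points. *Int. J. Comput. Geom. Appl.* **6**: 357–377.

[9] Cslovjecsek J, Eisenbrand F, Hunkenschröder C, Rohwedder L, Weismantel R (2020) Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time. arXiv:2002.07745.

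[10] Dadush D, Végh LA, Zambelli G (2026) On Finding Exact Solutions of Linear Programs in the Oracle Model. arXiv:2606.11820.

[11] Dyer M, Frieze A, Kannan R (1991) A Random Polynomial-Time Algorithm for Approximating the Volume of Convex Bodies. *J. ACM* **38**: 1–17.

[12] Frank A, Tardos É (1987) An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica* **7**: 49–65.

[13] Gärtner B, Welzl E (2001) A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization. *Discrete Comput. Geom.* **25**: 569–590.

[14] Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Berlin: Springer.

[15] Hoffman AJ (1979) Binding Constraints and Helly Numbers. *Ann. New York Acad. Sci.* **319**: 284–288.

[16] Hosseini M, Turner J (2021) Deepest Cuts for Benders Decomposition. arXiv:2110.08448.

[17] Kannan R, Lovász L, Simonovits M (1997) Random Walks and an $O^*(n^5)$ Volume Algorithm for Convex Bodies. *Random Structures Algorithms* **11**: 1–50.

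[18] Magnanti TL, Wong RT (1981) Accelerating Benders Decomposition: Algorithmic Enhancement and Model Selection Criteria. *Operations Research* **29**: 464–484.

[19] Matoušek J, Sharir M, Welzl E (1996) A Subexponential Bound for Linear Programming. *Algorithmica* **16**: 498–516.

[20] Nesterov Y (2004) Introductory Lectures on Convex Optimization. Boston: Kluwer.

[21] Norton CH, Plotkin SA, Tardos É (1992) Using Separation Algorithms in Fixed Dimension. *J. Algorithms* **13**: 79–98.

[22] Toledo S (1993) Maximizing Non-Linear Concave Functions in Fixed Dimension. In: Complexity in Numerical Optimization. Singapore: World Scientific.

[23] Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations (2026). arXiv:2612.15390.
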